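# How far pseudo-monotonicity can be confined to the set of coerciveness in Browder variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche and Rădulescu solved Browder variational inclusions assuming continuity along line segments only at the points of a weakly compact set of coerciveness $K$, but pseudo-monotonicity on the whole feasible set. We keep their other hypotheses and localize this one. Pseudo-monotonicity is needed only for pairs with one point in $K$ and the other in an arbitrarily small neighborhood of $K$. Pairs inside $K$ do not suffice. For single-valued operators and convex $K$, monotonicity on $K$ gives a solution in every Banach space, whereas pseudo-monotonicity on $K$ gives one in dimension at most two and can fail from dimension three on. When the feasible set is $\mathbb R^n$, we characterize the convex sets of coerciveness and base points for which this failure occurs. If $K$ is nonconvex or the operator is set-valued, even monotonicity on $K$ can fail to give a solution in the plane.

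**Keywords** Variational inclusion · Equilibrium problem · Set of coerciveness · Pseudo-monotonicity · Hemicontinuity · Counterexample

**Mathematics Subject Classification** Primary 47J20; Secondary 47H05 · 49J40 · 52A20

## 1 Introduction

Existence theorems for variational inequalities on noncompact sets usually combine coerciveness, continuity and generalized monotonicity, see [4,5,15]. Coerciveness confines the solutions to a compact set, so one may ask what the other hypotheses are needed for outside that set.

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $F:C\rightrightarrows X^*$ have nonempty values. We consider the *Browder variational inclusion*

$$\text{find }\bar x\in C\text{ such that }\langle F(\bar x),y-\bar x\rangle\cap\mathbb R_+\neq\emptyset\quad\forall y\in C.\tag{Bvi}$$

A weakly compact set $K\subset C$ is a *set of coerciveness* with *base point* $y_0\in K$ if

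$$\sup_{x^*\in F(x)}\langle x^*,y_0-x\rangle<0\quad\forall x\in C\setminus K.\tag{C}$$

Continuing [1], Alleche and Rădulescu [2, Theorem 4.1] solved (Bvi) under (C) and the following assumptions:

- $F$ is pseudo-monotone on $C$;
- $F$ is weak* upper semicontinuous from line segments at the points of $K$;
- $F$ has weak* compact values and is bounded on each segment with an endpoint in $K$.

Their improvement is that continuity is needed only on $K$. We ask whether the same is true of pseudo-monotonicity.

The closest earlier results known to us weaken pseudo-monotonicity in other directions. Aussel and Hadjisavvas [3] use quasi-monotonicity, still on the whole domain. Luc [13] and Lin, Yang, Ansari and Kassay [12] impose pseudo-monotonicity at the points of a segment-dense set. László and Viorel [11] recover global generalized monotonicity from suitable dense subsets. A set of coerciveness, however, is closed and usually far from dense. For continuous fields in $\mathbb R^n$, Brouwer's theorem makes monotonicity unnecessary; see [14] for a recent treatment with the base point on the boundary. Our examples are therefore discontinuous, although they have the required continuity along every line.

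Section 2 contains the definitions and an extension lemma. In Sect. 3 we show that pseudo-monotonicity is needed only between points of $K$ and points near $K$. This extends the existence assertions of [2, Theorems 3.3 and 4.1]. Section 4 determines what happens when both points must lie in $K$, the other assumptions above being kept.

| $F$ | $K$ | Assumption on $K\times K$ | Existence of a solution |
|---|---|---|---|
| single-valued | convex | monotone | holds in every Banach space |
| single-valued | convex | pseudo-monotone | holds if $\dim C\le2$, can fail in $\mathbb R^n$ for $n\ge3$ |
| single-valued | nonconvex | monotone | can fail in $\mathbb R^2$ |
| set-valued | convex | monotone | can fail in $\mathbb R^2$ |

The main result, Theorem 4.3, identifies all pairs $(K,y_0)$ that admit a counterexample in the second row when $C=\mathbb R^n$. Balls and polytopes never admit one, but a solid circular cylinder does.

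## 2 Notations and preliminary results

In $\mathbb R^n$, we write $e_1,\dots,e_n$ for the canonical basis, $|\cdot|$ for the Euclidean norm and $d_M$ for the distance to a set $M$. If $M$ is closed and convex, $\pi_M$ is the metric projection onto $M$. An *outer normal* to $M$ at $q\in M$ is a vector $\nu$ with $\langle\nu,p-q\rangle\le0$ for all $p\in M$.

### 2.1 Concepts of monotonicity

The operator $F$ is *pseudo-monotone for the pair* $(x,y)$ if

$$\langle x^*,y-x\rangle\ge0\Longrightarrow\langle y^*,y-x\rangle\ge0\quad\forall x^*\in F(x),\ \forall y^*\in F(y).$$

It is *pseudo-monotone on $K$* if this holds for all pairs in $K\times K$. It is *pseudo-monotone around $K$* if this holds for all pairs in $(K\times V)\cup(V\times K)$, where $V$ is some norm neighborhood of $K$ in $C$. It is *monotone on $K$* if $\langle y^*-x^*,y-x\rangle\ge0$ whenever $x,y\in K$, $x^*\in F(x)$ and $y^*\in F(y)$.

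Multiplying a monotone operator by a positive function gives a pseudo-monotone operator.

### 2.2 Concepts of continuity on line segments

The operator $F$ is *upper semicontinuous from line segments* at $x$ if its restriction to each segment $[x,y]\subset C$ is upper semicontinuous at $x$ for the weak* topology. For single-valued $F$, we then say that $F$ is *hemicontinuous* at $x$. Testing only with weak* open half-spaces gives *upper demicontinuity from line segments*.

Following Hadjisavvas [8], $F$ is *upper sign-continuous* at $x$ if, for every $y\in C\setminus\{x\}$,

$$\langle u^*,y-x\rangle\ge0\quad\forall u\in\,]x,y[,\ \forall u^*\in F(u)\quad\Longrightarrow\quad\sup_{x^*\in F(x)}\langle x^*,y-x\rangle\ge0.$$

Upper demicontinuity from line segments implies this property, as one sees from the half-space $\{\langle\cdot,y-x\rangle<0\}$.

A mapping on $\mathbb R^n$ is *continuous on lines* if its restriction to every affine line is continuous.

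**Lemma 2.1** *Let $K\subset\mathbb R^n$ be compact, let $y_0\in K$, and let $g:\mathbb R^n\to\mathbb R^n$ be continuous on lines. Assume that*

1. *$\langle g(q),q-y_0\rangle\ge0$ for all $q\in\partial K$;*
2. *$\langle g(y_0),v\rangle\ge0$ whenever $y_0+tv\notin K$ for arbitrarily small $t>0$.*

*Then there is $\hat g:\mathbb R^n\to\mathbb R^n$, continuous on lines and equal to $g$ on $K$, such that $\langle\hat g(p),p-y_0\rangle>0$ for all $p\notin K$.*

*Proof* We may assume $y_0=0$. For $p\notin K$, put

$$\hat g(p)=g(p)+\Big(\max\{0,-\langle g(p),p/|p|\rangle\}+d_K(p)\Big)\frac p{|p|}.$$

Then $\langle\hat g(p),p\rangle\ge d_K(p)|p|>0$. Continuity on lines has to be checked only at points $q\in\partial K$. When $p\notin K$ tends to $q$ along a line, the added term tends to zero, by (1) if $q\ne0$ and by (2) if $q=0$. □

## 3 Existence of solutions under pseudo-monotonicity around the set of coerciveness

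We treat operators and bifunctions together. Let $C$ be a convex subset of a real Hausdorff topological vector space, $K\subset C$ a compact set and $y_0\in K$. Let $V\subset C$ be such that $V\cap P$ is a neighborhood of $K\cap P$ in $P$ for every polytope $P\subset C$. To each $x\in C$ we attach possibly empty sets $A(x),B(x)\subset C$ subject to the following conditions.

- **(H1)** $A(x)$ is convex and $x\notin A(x)$, for every $x\in C$.
- **(H2)** $y_0\in A(x)$ for every $x\in C\setminus K$.
- **(H3)** $K\cap\operatorname{cl}B(y)\subset B(y)$ for every $y\in C$.
- **(H4)** If $(x,y)\in(K\times V)\cup(V\times K)$ and $x\notin B(y)$, then $y\in A(x)$.
- **(H5)** If $x\in K$ and $y\in A(x)$, there are points $u\in\,]x,y[$ arbitrarily close to $x$ such that $x\notin B(u)$ and $A(u)$ misses the half-line from $u$ through $x$.

Put $U(u)=C\setminus\operatorname{cl}B(u)$, which is open in $C$. By (H3), the points $u$ in (H5) satisfy $x\in U(u)$.

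The key step is the following lemma. Controlling a neighborhood by finitely many test points is in the spirit of Kato's continuity theorem [9].

**Lemma 3.1** *Assume (H1)–(H5). Let $x\in K$ and $u_1,\dots,u_m\in A(x)$, with $m\ge1$. If $x$ belongs to $P=\operatorname{conv}\{y_0,u_1,\dots,u_m\}$, then $K\cap P$ is a neighborhood of $x$ in $P$.*

*Proof* Assume $y_0=0$. Write $x=\lambda w$ with $\lambda\in[0,1]$ and $w\in\operatorname{conv}\{u_1,\dots,u_m\}\subset A(x)$. Since $w\ne x$, we have $\lambda<1$ and $w\ne0$. By (H5), there is $v_0\in\,]x,w[\,\cap V$ such that $x\in U(v_0)$ and $A(v_0)$ misses the half-line from $v_0$ through $x$. This half-line contains $0$, so $v_0\in K$ by (H2).

For $1\le i\le m$, condition (H5) gives $t_i\in\,]0,1[$ such that

$$v_i=x+t_i(u_i-x)\in V\cap U(v_0),\qquad x\in U(v_i),\qquad x\notin A(v_i).$$

By (H4), $v_0\in A(v_i)$. As $x\in[0,v_0]$ and $A(v_i)$ is convex, $0\notin A(v_i)$. Hence $v_i\in K$.

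The set $Q=\operatorname{conv}\{0,v_0,\dots,v_m\}$ contains $x+t(P-x)$, where $t=\min_it_i$. Since $P$ is a polytope, $Q$ is a neighborhood of $x$ in $P$, and so is

$$W=Q\cap V\cap U(v_0)\cap\dots\cap U(v_m).$$

Let $z\in W$. By (H4), $A(z)$ contains $v_0,\dots,v_m$. If $z\notin K$, it also contains $0$. Then $z\in Q\subset A(z)$, contrary to (H1). Thus $W\subset K$. □

We now combine Browder's partition of unity argument [6] with the cut-off used to prove the Leray–Schauder alternative, see [7].

**Theorem 3.2** *Under (H1)–(H5), there exists $\bar x\in K$ with $A(\bar x)=\emptyset$.*

*Proof* Assume $y_0=0$, and suppose that $A(x)\ne\emptyset$ for all $x\in K$. By (H5) and compactness, there are $u_1,\dots,u_m\in V$ with $K\subset\bigcup_iU(u_i)$. Let $P=\operatorname{conv}\{0,u_1,\dots,u_m\}$, and choose a continuous partition of unity $(\beta_i)$ on $P$ with closed supports

$$\operatorname{supp}\beta_i\subset U(u_i)\cup(P\setminus K).$$

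By (H4), $u_i\in A(x)$ whenever $x\in K\cap\operatorname{supp}\beta_i$. The continuous mapping $g=\sum_i\beta_iu_i:P\to P$ therefore satisfies $g(x)\in A(x)$ on $K\cap P$.

Consider the compact set $D=\{x\in P\mid x\in[0,g(x)]\}$. Let $x\in D\cap K$ and $I=\{i\mid x\in\operatorname{supp}\beta_i\}$. All points of $D$ near $x$, including $x$, lie in $\operatorname{conv}(\{0\}\cup\{u_i\mid i\in I\})$. By Lemma 3.1, those close enough to $x$ lie in $K$. Hence $D\cap K$ is both open and closed in $D$.

Take a continuous $\tau:P\to[0,1]$ equal to $1$ on $D\cap K$ and to $0$ on $D\setminus K$. Brouwer's theorem gives a point $x=\tau(x)g(x)$, which belongs to $D$. If $x\notin K$, then $x=0\in K$, which is absurd. So $x\in K$ and $x=g(x)\in A(x)$, contrary to (H1). □

**Corollary 3.3** *Let $C$ be a closed convex subset of a real Banach space $X$, and let $F:C\rightrightarrows X^*$ satisfy (C). Assume that $F$ is pseudo-monotone around $K$, and that at each point of $K$ it is upper sign-continuous and has a weak\* compact value. Then (Bvi) has a solution in $K$.*

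*Proof* Give $X$ its weak topology, which agrees with the norm topology on polytopes, and put

$$A(x)=\{y\in C\mid\langle x^*,y-x\rangle<0\ \ \forall x^*\in F(x)\},$$
$$B(y)=\{x\in C\mid\langle y^*,x-y\rangle\le0\ \ \forall y^*\in F(y)\}.$$

Conditions (H1)–(H4) follow directly from the definitions. Let $x\in K$ and $y\in A(x)$. By compactness, $\sup\langle F(x),y-x\rangle<0$. Apply upper sign-continuity on initial pieces of $[x,y]$. It gives points $u\in\,]x,y[$ arbitrarily close to $x$, and $u^*\in F(u)$, with $\langle u^*,x-u\rangle>0$. This proves (H5). Finally, $A(\bar x)=\emptyset$ means that $\bar x$ solves (Bvi). □

*Remark 1* It is asked at the end of [2, Sect. 4] whether upper demicontinuity from line segments suffices in Theorem 4.1 there. Corollary 3.3 shows that it does. For operators that are pseudo-monotone on all of $C$, this already follows from Minty's argument in the form used in [3]. The new point is the localization of pseudo-monotonicity.

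In the next result, conditions (1)–(5) are consequences of the hypotheses of [2, Theorem 3.3]. That theorem requires (6) on all of $C\times C$.

**Corollary 3.4** *Let $C,K,y_0,V$ be as at the beginning of this section, and let $\Phi:C\times C\rightrightarrows\mathbb R\cup\{+\infty\}$ have nonempty values. Assume that*

1. *$\Phi(x,x)\subset[0,+\infty]$ for all $x\in C$;*
2. *if $y\in\,]y_1,y_2[$ and $z_i\in\Phi(x,y_i)$, then some $z\in\Phi(x,y)$ satisfies $z\le\max\{z_1,z_2\}$, with strict inequality when $\Phi(x,y_1)\ne\Phi(x,y_2)$;*
3. *$\Phi(x,y_0)$ contains a negative number for all $x\in C\setminus K$;*
4. *if $x\in K$ and $\Phi(y,x)$ meets $]0,+\infty]$, so does $\Phi(y,x')$ for all $x'$ near $x$;*
5. *if $x\in K$ and $\Phi(x,y)$ contains a negative number, so does $\Phi(u,y)$ for points $u\in\,]x,y[$ arbitrarily close to $x$;*
6. *$\Phi(x,y)\subset[0,+\infty]$ implies $\Phi(y,x)\subset\,]-\infty,0]$, for $(x,y)\in(K\times V)\cup(V\times K)$.*

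*Then some $\bar x\in K$ satisfies $\Phi(\bar x,y)\subset[0,+\infty]$ for all $y\in C$.*

*Proof* Put $A(x)=\{y\mid\Phi(x,y)\not\subset[0,+\infty]\}$ and $B(y)=\{x\mid\Phi(y,x)\subset\,]-\infty,0]\}$. Then (H1) follows from (1) and (2), while (H2), (H3) and (H4) restate (3), (4) and (6).

For (H5), use (5) to choose $u$ with $y\in A(u)$. By (H1), $A(u)$ misses the half-line from $u$ through $x$. In particular $x\notin A(u)$, so $\Phi(u,x)\ne\Phi(u,y)$. If $x\in B(u)$, then (2) gives a negative number in $\Phi(u,u)$, contrary to (1). So Theorem 3.2 applies. □

## 4 Browder variational inclusions with pseudo-monotonicity only on the set of coerciveness

### 4.1 Single-valued operators and convex sets of coerciveness

We first describe what a counterexample must look like. The last step of the proof is a connectedness argument of the kind used for Sion's minimax theorem in [10].

**Lemma 4.1** *Let $F:C\to X^*$ satisfy (C), with $K$ convex and $y_0=0$. Assume that $F$ is pseudo-monotone on $K$ and hemicontinuous at the points of $K$, and that (Bvi) has no solution. Then there is $a\in K\setminus\{0\}$ such that the functionals $\varphi_t=F(ta)$, $0\le t\le1$, have the following properties:*

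1. *the set $N_0=\{d\in C\mid\varphi_0(d)<0\}$ is nonempty, and each $d\in N_0$ satisfies $\varepsilon d\in K$ for all small $\varepsilon>0$;*
2. *$\varphi_t(a)=0$ for all $t$, and $\varphi_1\ge0$ on $K$;*
3. *$\varphi_t(d)<0=\varphi_0(d)$ for some $t\in[0,1]$ and some $d\in C$.*

*Proof* Since $0$ is not a solution, $N_0\ne\emptyset$. For $d\in N_0$ and small $\varepsilon>0$ we have $\langle F(\varepsilon d),\varepsilon d\rangle<0$, so $\varepsilon d\in K$ by (C). This proves (1). In the same way,

$$x\in K,\ \ \langle F(x),x\rangle<0,\ \ y\in C\quad\Longrightarrow\quad x+s(y-x)\in K\text{ for small }s>0.\tag{4.1}$$

Corollary 3.3, with $K$ as feasible set, gives $a\in K$ such that $\langle F(a),y-a\rangle\ge0$ for all $y\in K$. By (1), $a\ne0$. Taking $y=0$ gives $\varphi_1(a)\le0$. If this inequality were strict, (4.1) would make $a$ a solution on $C$. Thus $\varphi_1(a)=0$ and $\varphi_1\ge0$ on $K$.

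Pseudo-monotonicity for the pair $(a,ta)$ gives $\varphi_t(a)\le0$. Suppose that $\varphi_t(a)<0$ for some $t\in\,]0,1[$. Then (4.1) at $x=ta$ gives $\varphi_1\ge0$ on $C$, and $a$ is again a solution. Hence $\varphi_t(a)=0$ on $]0,1]$, and also at $t=0$ by hemicontinuity. This proves (2).

Since $ta$ is not a solution, the convex set $N_t=\{d\in C\mid\varphi_t(d)<0\}$ is nonempty. If (3) fails, $\varphi_0$ has a constant nonzero sign on each $N_t$. A point of $N_t$ belongs to $N_s$ for all $s$ near $t$, so this sign is locally constant in $t$. It is negative for $t=0$, hence also for $t=1$. Thus $N_1\subset N_0$, which contradicts (1) and (2). □

**Theorem 4.2** *Let $F:C\to X^*$ be single-valued, satisfy (C) with $K$ convex, and be hemicontinuous at the points of $K$. Then (Bvi) has a solution in each of the following cases:*

1. *$F$ is monotone on $K$;*
2. *$F$ is pseudo-monotone on $K$ and $\dim C\le2$.*

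*Proof* Translate so that $y_0=0$, suppose that there is no solution, and apply Lemma 4.1.

In case (1), let $d\in K$, $s\in\,]0,1]$ and $p=ta+s(d-ta)$. Monotonicity gives

$$\langle F(p),p\rangle\ge s\varphi_0(d),\qquad\langle F(p),p-a\rangle\ge s\varphi_1(d)\ge0.$$

Add these inequalities with weights $1-t$ and $t$, divide by $s$, and let $s\to0$. We obtain

$$\varphi_t(d)\ge(1-t)\varphi_0(d).$$

By homogeneity and Lemma 4.1(1), this holds for all $d\in N_0$. Every $d\in C$ with $\varphi_0(d)=0$ is a limit of points of $N_0$ along a segment, and therefore satisfies $\varphi_t(d)\ge0$. This contradicts Lemma 4.1(3).

In case (2), $\varphi_0$ is nonzero on the span of $C$, so its kernel in that span is $\mathbb Ra$. Every $\varphi_t$ vanishes on this line, which again contradicts Lemma 4.1(3). □

### 4.2 The convex sets that admit a counterexample

Let $K\subset\mathbb R^n$ be compact and convex, and let $y_0\in K$. We call $(K,y_0)$ *exceptional* if both of the following hold:

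- $K$ has exactly one outer unit normal at $y_0$;
- for the corresponding supporting hyperplane $H$, the boundary of $K\cap H$ in $H$ contains a nondegenerate segment with endpoint $y_0$.

For instance, let $K$ be a solid circular cylinder in $\mathbb R^3$ and $y_0$ the midpoint of one of its generators. Then $K\cap H$ is that generator, which equals its own boundary in $H$. So the pair is exceptional. A pair is not exceptional if $n\le2$, if $y_0\in\operatorname{int}K$, if $K$ is strictly convex, or if $K$ is a polytope.

**Theorem 4.3** *Let $K\subset\mathbb R^n$ be compact and convex, and let $y_0\in K$. The following are equivalent.*

1. *There is a mapping $F:\mathbb R^n\to\mathbb R^n$ without zeros which is continuous on lines, is pseudo-monotone on $K$, and satisfies $\langle F(p),p-y_0\rangle>0$ for all $p\notin K$.*
2. *The pair $(K,y_0)$ is exceptional.*

*Proof* Assume $y_0=0$. For $C=\mathbb R^n$, the solutions of (Bvi) are the zeros of $F$.

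**(1) implies (2).** Apply Lemma 4.1. The set $K$ contains an initial piece of every ray from $0$ into $\{\varphi_0<0\}$. Hence its only possible outer unit normal at $0$ is $\varphi_0/|\varphi_0|$. By Lemma 4.1(2), $-\varphi_1/|\varphi_1|$ is such a normal. So the normal exists and is unique, and $H=\ker\varphi_0=\ker\varphi_1$ contains $a$.

Let $d\in K\cap H$ and $p=ta+s(d-ta)$, with $s\in\,]0,1]$. Since $p\in K\cap H$, pseudo-monotonicity for $(0,p)$ and $(a,p)$ gives $\langle F(p),p\rangle\ge0$ and $\langle F(p),p-a\rangle\ge0$. Hence $\langle F(p),d-ta\rangle\ge0$, and letting $s\to0$ gives $\varphi_t(d)\ge0$.

For the value of $t$ in Lemma 4.1(3), the functional $\varphi_t$ is thus nonzero on $H$, nonnegative on $K\cap H$, and zero on $[0,a]$. So $[0,a]$ lies in the boundary of $K\cap H$ in $H$.

**(2) implies (1).** A hyperplane of $H$ that supports $K\cap H$ at the midpoint of the given segment contains the whole segment. In particular $n\ge3$. Denote the first three coordinates of $p$ by $x,y,z$. After a similarity, we may assume that the outer unit normal at $0$ is $-e_3$ and that

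$$K\subset\{z\ge0\},\qquad[0,2e_1]\subset K_0:=K\cap\{z=0\}\subset\{y\ge0\}.$$

Put $S=[0,e_1]$. Every hyperplane supporting $K$ at a point of $S\setminus\{0\}$ contains $[0,2e_1]$. Hence $-e_3$ is the only outer unit normal at each point of $S$.

We shall build a field which, along $S$, turns from $-e_3$ through $e_2$ to $e_3$.

*Step 1: a monotone field with a logarithmic singularity.* Write $p'=p-xe_1-ze_3$. For $p\ne0$ with $z\ge0$, define

$$w=z+|p'|^4,\qquad x+iw=re^{i\theta},\quad r>0,\ \ \theta\in[0,\pi],$$

and

$$G(p)=(y-\theta)e_1+(1-x)e_2+(1+\log r)\nabla w+9p'.$$

Here $\nabla w=e_3+4|p'|^2p'$, and $G$ is continuous on $\{z\ge0\}\setminus\{0\}$. For $z>0$,

$$-\nabla\theta=\frac{we_1-x\nabla w}{r^2},\qquad\nabla\log r=\frac{xe_1+w\nabla w}{r^2}.$$

Consequently, for $v\in\mathbb R^n$,

$$\langle DG(p)v,v\rangle=\frac w{r^2}\big(v_1^2+\langle\nabla w,v\rangle^2\big)+(1+\log r)D^2w(v,v)+9|v'|^2.$$

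We have $0\le D^2w(v,v)\le12|p'|^2|v'|^2\le12\sqrt r\,|v'|^2$ and $\sqrt r\log r\ge-2/e$. The middle term is therefore at least $-(24/e)|v'|^2$, and $24/e<9$. So $G$ is monotone on $\{z>0\}$, and by continuity on $\{z\ge0\}\setminus\{0\}$.

On the positive axis,

$$G(te_1)=(1-t)e_2+(1+\log t)e_3\ne0\qquad(t>0).\tag{4.2}$$

Moreover, since $|p'|^3\le r^{3/4}$,

$$G-(\log r)e_3\ \text{ is bounded on bounded sets.}\tag{4.3}$$

Put $\gamma(p)=\langle G(p),p\rangle$ and $\gamma(0)=0$. By (4.3) and $0\le z\le r$, the function $\gamma$ is continuous on $K$. For $p\in K_0\setminus\{0\}$ and $0<t<1$, monotonicity and (4.2) give $\langle G(p),p-te_1\rangle\ge(1-t)y\ge0$. Letting $t\to0$, we get

$$\gamma\ge0\quad\text{on }K_0.\tag{4.4}$$

*Step 2: correcting the sign on $\partial K$.* For a closed convex set $M$ containing $0$, let $R_M(p)=p-\pi_M(p)$. This mapping is continuous and monotone, vanishes on $M$, and satisfies $\langle R_M(p),p\rangle\ge d_M(p)^2$.

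For $j\ge1$, put

$$M_j=K_0+\{v\mid|v|\le jv_3\}.$$

These closed convex sets increase to $\Omega=K_0\cup\{z>0\}$, which contains $K$. Each segment in $\Omega$, and each compact subset of $\{z>0\}$, lies in some $M_j$.

Limits of outer unit normals are outer unit normals. By compactness of $S$, we can therefore choose $\delta_1>\delta_2>\dots$, tending to $0$, such that $|\nu+e_3|<1/j$ for every outer unit normal $\nu$ at a point $q\in\partial K$ with $d_S(q)\le\delta_j$. We claim that

$$q\in\partial K\cap M_j,\quad d_S(q)\le\delta_j\quad\Longrightarrow\quad q\in K_0.\tag{4.5}$$

Indeed, write $q=q_0+v$ with $q_0\in K_0$ and $|v|\le jv_3$, and let $\nu$ be an outer unit normal at $q$. If $v\ne0$, then $0\le\langle\nu,v\rangle<-v_3+|v|/j\le0$, which is impossible.

Choose $c_0>0$ so that $\gamma+c_0d_S^2>0$ on $K\cap\{d_S\ge\delta_1\}$. For $j\ge1$, consider the compact set

$$Z_j=\{q\in\partial K\mid\delta_{j+1}\le d_S(q)\le\delta_j,\ \ \gamma(q)+c_0d_S(q)^2\le0\}.$$

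It misses $K_0$ by (4.4), and hence misses $M_j$ by (4.5). Choose $c_j>0$ so that $\gamma+c_jd_{M_j}^2>0$ on $Z_j$, and define

$$T=G+c_0R_S+\sum_{j\ge1}c_jR_{M_j}\quad\text{on }\Omega\setminus\{0\}.$$

On $M_k$, all terms with $j\ge k$ vanish. Thus $T$ is well defined and monotone, and its restriction to each $M_k\setminus\{0\}$ is continuous. It equals $G$ on $S\setminus\{0\}$. By the choice of the constants,

$$\langle T(q),q\rangle>0\quad\forall q\in\partial K\setminus S.\tag{4.6}$$

The field $T$ has no zero. On $K_0\setminus\{0\}$ this follows from (4.2) and (4.6). For $z>0$, monotonicity and $T(e_1)=e_3$ give $\langle T(p),p-e_1\rangle\ge z>0$.

*Step 3: normalization.* Put $f=T/|T|$ on $\Omega\setminus\{0\}$, and $f(0)=-e_3$. Since $\log r\to-\infty$ as $p\to0$, property (4.3) shows that the restriction of $f$ to each $M_k$ is continuous, also at $0$. In particular, the restrictions of $f$ to $\{z>0\}$, to $K_0$ and to every segment in $\Omega$ are continuous.

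We check that $f$ is pseudo-monotone on $K$.

- For pairs of nonzero points, this follows from the monotonicity of $T$.
- For a pair $(p,0)$, the required conclusion $\langle f(0),-p\rangle=z\ge0$ always holds.
- For a pair $(0,p)$, the premise $\langle f(0),p\rangle\ge0$ forces $p\in K_0$. Then $\langle f(p),p\rangle\ge0$ by (4.2) and (4.6).

*Step 4: extension to $\mathbb R^n$.* Let $\pi=\pi_{K_0}$, and put $\sigma(p)=z/(z+d_K(p))$ for $z>0$. Define

$$g(p)=\begin{cases}\sigma(p)f(p)+(1-\sigma(p))f(\pi p)&\text{if }z>0,\\ f(\pi p)&\text{if }z\le0.\end{cases}$$

Then $g=f$ on $K$. The mapping $f\circ\pi$ is continuous, $f$ is bounded, and $\sigma$ tends to $0$ at the points of $\{z=0\}\setminus K_0$. Hence $g$ is continuous off $K_0$. Now let $p$ tend to $q\in K_0$ along a half-line. Then $f(\pi p)\to f(q)$, and also $f(p)\to f(q)$ if the half-line points into $\{z>0\}$. So $g$ is continuous on lines.

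Condition (1) of Lemma 2.1 holds by (4.2) and (4.6). Since the outer unit normal at $0$ is unique, the convex cone generated by $K$ has closure $\{z\ge0\}$, and hence contains $\{z>0\}$. A direction $v$ as in condition (2) therefore has $v_3\le0$, that is, $\langle g(0),v\rangle\ge0$.

The mapping $F=\hat g$ given by Lemma 2.1 has norm one on $K$ and satisfies $\langle F(p),p\rangle>0$ off $K$. It has all the required properties. □

*Remark 2* The singularity accounts for the difference between Theorems 4.2(1) and 4.3. The monotone field $T$ avoids having a zero by becoming infinite at the base point. Dividing by $|T|$ removes the singularity and preserves pseudo-monotonicity, but not monotonicity.

The example also transfers to every Banach space of dimension at least three. Take a three-dimensional subspace as $C$, and compose the functionals $F(p)$ with a bounded linear projection onto it.

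### 4.3 Nonconvex sets of coerciveness and set-valued operators

The next two examples show that Theorem 4.2 needs both the convexity of $K$ and the single-valuedness of $F$. In each, $C=\mathbb R^2$ and $p=(x,y)$. Both use the classical device of placing a discontinuity along a parabola, where lines do not detect it; compare [2, Example 2].

*Example 1 (single-valued and monotone on a nonconvex $K$).* For $\alpha\in[-1,1]$, consider the convex function

$$\psi_\alpha(p)=\alpha y+(1+\alpha)x^2+\tfrac12(1-\alpha^2)x^4.$$

The function $\psi=\max_\alpha\psi_\alpha$ is convex and continuous, and $\psi\ge\max\{\psi_1,\psi_{-1}\}=x^2+|y+x^2|$. Hence

$$K=\{p\mid y\ge-x^2-x^4,\ \psi(p)\le3\}$$

is compact. The point $y_0=(-1,0)$ has $\psi(y_0)=2$ and is interior to $K$.

Put $\alpha(p)=1$ if $x=0$, and otherwise

$$\alpha(p)=\min\Big\{1,\ \frac{|y+x^2+x^4|}{x^4}-1\Big\}.$$

This function is continuous off the origin. On each line through the origin, it equals $1$ near the origin. Therefore

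$$g(p)=\big(2(1+\alpha(p))x+2(1-\alpha(p)^2)x^3,\ \alpha(p)\big)$$

is continuous on lines. It has no zero: if $\alpha(p)=0$, then $x\ne0$ and the first coordinate is $2x+2x^3\ne0$.

We have $\partial\psi_\alpha/\partial\alpha=y+x^2-\alpha x^4$. So for $p\in K$, the maximum defining $\psi(p)$ is attained at $\alpha(p)$. Since $g(p)$ is the gradient at $p$ of the corresponding function $\psi_\alpha$, it is a subgradient of $\psi$. In particular, $g$ is monotone on $K$.

Let $q\in\partial K$. There are three cases.

- If $\psi(q)=3$, then $\langle g(q),q-y_0\rangle\ge\psi(q)-\psi(y_0)=1$.
- If $q=(x,-x^2-x^4)$ with $x\ne0$, then $g(q)=-e_2$ and $\langle g(q),q-y_0\rangle=x^2+x^4>0$.
- If $q=0$, then $g(q)=e_2$ and $\langle g(q),q-y_0\rangle=0$.

By Lemma 2.1, $F=\hat g$ is continuous on lines, is monotone on $K$, satisfies (C), and has no zero.

*Example 2 (set-valued and monotone on a convex $K$).* Put $u=1-x^2$, $K=\{p\mid|y|\le u\}$ and $y_0=0$. Let

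$$\chi(p)=\begin{cases}\max\{0,\,1-|y+u|/u^3\}&\text{if }u>0,\\0&\text{if }u\le0,\end{cases}\qquad g(p)=\big(2x-1,\ 1-2\chi(p)\big).$$

The function $\chi$ is continuous away from the corners $\pm e_1$. Parametrize a line through a corner affinely by $t$, with $t=0$ at the corner. Then $y+u$ is a nonzero polynomial in $t$ of degree at most two, while $u^3=O(|t|^3)$. So $\chi=0$ for small $|t|$, and $g$ is continuous on lines.

We have $\chi=0$ on the closed upper arc of $\partial K$ and $\chi=1$ on the open lower arc. Thus, for every $q=(x,y)\in\partial K$, the vector $g(q)+e_1=(2x,\pm1)$ is an outer normal to $K$ at $q$, and $\langle g(q),q\rangle=x^2-x+1>0$. Take $\hat g$ from Lemma 2.1 and define

$$F(p)=\begin{cases}\{-e_1\}&\text{if }p\in\operatorname{int}K,\\ [-e_1,\hat g(p)]&\text{if }p\in\partial K,\\ \{\hat g(p)\}&\text{if }p\notin K.\end{cases}$$

The values are compact and convex, and (C) holds. Since $F(p)\subset[-e_1,\hat g(p)]$ everywhere, with equality on $\partial K$, the operator is upper semicontinuous on every line. It is monotone on $K$, because there every element of $F(p)+e_1$ is an outer normal at $p$. No value contains $0$. By strict separation, (Bvi) has no solution.

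*Remark 3* The operators of Theorem 4.3 and Examples 1 and 2 are upper semicontinuous on lines with compact values, so they are bounded on segments. They satisfy every hypothesis of [2, Theorem 4.1], except that pseudo-monotonicity holds on $K$ instead of $C$.

The associated bifunctions $\Phi(p,q)=\max\langle F(p),q-p\rangle$ are convex and continuous in $q$, and upper semicontinuous on lines in $p$. They show that pseudo-monotonicity cannot be restricted to $K\times K$ in [2, Theorems 3.3 and 3.5] either.

## 5 Conclusion

In the existence theorem of Alleche and Rădulescu for Browder variational inclusions, pseudo-monotonicity is needed only between the set of coerciveness and an arbitrarily small neighborhood of it. In general, this neighborhood cannot be replaced by the set itself. For single-valued operators and convex sets of coerciveness, the replacement is always possible under monotonicity. Under pseudo-monotonicity, with feasible set $\mathbb R^n$, it is possible exactly for the pairs $(K,y_0)$ that are not exceptional. We have not determined whether Corollary 3.3 extends to operators that are only quasi-monotone around $K$.
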